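\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the oracle inequalities for shrinkage estimation
of the drift in diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the sharp oracle inequalities of
Pchelintsev, Perelevskiy and Makarova for selection among shrinkage estimates
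of a Lipschitz drift. The proof rests on one Gaussian Laplace transform and
needs neither ergodicity nor Stein's formula. It covers every finite family of
their estimates, with smaller leading constants and an explicit remainder.
The remainder tends to zero if the family is not too large and the shrinkage
length tends to zero, as is the case for Pinsker's weights. Examples show that
restrictions of both kinds, absent from the original statement for general
families, are needed there.
\end{abstract}

\section{Introduction}

On a filtered probability space $(\Omega,\cF,(\cF_t)_{t\ge0},\Prob)$ carrying
a standard Wiener process $(w_t)_{t\ge 0}$, consider the diffusion
\begin{equation}\label{sde}
\mathrm{d}y_t=S(y_t)\dd t+\mathrm{d}w_t,\qquad 0\le t\le T,
\end{equation}
started from a constant $y_0$. From the observed path we wish to recover the
drift $S$ on an interval $[a,b]$. An estimate $\wh S$ is judged by its risk
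\[
\cR(\wh S,S)=\E_S\|\wh S-S\|^2,\qquad \|f\|^2=\int_a^b f^2(x)\dd x .
\]

Galtchouk and Pergamenshchikov \cite{GP07,GP08} used sequential kernel
estimates to turn this problem into a heteroscedastic regression, valid on an
event $\Gamma$, and obtained a sharp oracle inequality for selection among
weighted least squares estimates. Their method, presented for regression in
\cite{GP09}, bounds the linear, diagonal and off-diagonal noise terms
separately and gives a remainder proportional to the number of estimates.
In \cite{PPP} it was extended to shrinkage estimates in a L\'evy regression,
where the nonlinearity of these estimates is singled out as the main
difficulty. Pchelintsev, Perelevskiy and Makarova \cite[Theorems 2 and 3]{PPM}
stated oracle inequalities for shrinkage estimates in the model \eqref{sde}.
They precede them by a bound on $\Prob_S(\Gamma^c)$ and by the assertion that
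shrinkage lowers the risk. We refer throughout to the arXiv version of
\cite{PPM}, which contains no proofs.

Selection among linear estimates in regression is well understood. The idea of
comparing the cost function with the loss, uniformly and up to a small relative
error, goes back at least to Li \cite{Li}. For non-asymptotic results in
Gaussian models see \cite{CGPT,AB}, and \cite{CAD} for a proof by peeling.
Closest to our technique is the work of Bellec \cite{Bel} on aggregation.
For each pair of estimates he subtracts a quadratic term from the stochastic
error and bounds the Laplace transform of the difference. We borrow this device,
and subtract a small multiple of the loss of a single estimate.

Our goal is a short and complete proof of the oracle inequalities of
\cite{PPM}. It has three ingredients. First, by Pythagoras' theorem, shrinkage
changes the cost function by exactly the square of its length, so the
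nonlinearity needs no stochastic analysis. Second, one Laplace transform
controls all the Gaussian terms together with the penalty. Third, the resulting
inequality compares losses path by path and is trivially true outside $\Gamma$.
Hence no bound on $\Prob_S(\Gamma^c)$, and no ergodic theory, is required.

We obtain Theorem 3 of \cite{PPM} in full, and the inequality of its Theorem 2
for every finite weight set, both with smaller leading constants. That
Theorem 2 also asserts that the remainder tends to zero, without saying how the
weight set may vary with $T$. We prove this under the growth conditions
\eqref{growth}. They hold, in particular, when the number of weight vectors and
the number of shrunken coefficients are fixed. With no growth conditions the
assertion is false.

Section~\ref{sec:reg} derives the regression model, and
Section~\ref{sec:shr} introduces the estimates. The oracle inequalities are
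stated and proved in Section~\ref{sec:or}. Section~\ref{sec:ex}, which the
proof does not use, shows why growth conditions are needed and that the risk
improvement asserted in \cite[Theorem 1]{PPM} fails as printed.

\section{Reduction to a discrete time regression model}\label{sec:reg}

Fix $L>1$ and $N>|a|+|b|$. The class $\Sigma_{L,N}$ of \cite{PPM} consists of
the $L$-Lipschitz functions $S$ on $\mathbb R$ with $|S(N)|\le L$ that have,
for $|x|\ge N$, a continuous derivative with values in $[-L,-1/L]$. Put
\[
s^*=\sup_{S\in\Sigma_{L,N}}\ \sup_{a\le x\le b}S^2(x)\in(0,\infty).
\]
Of $S$ we shall use only the Lipschitz property and the bound $S^2\le s^*$ on
$[a,b]$. The letter $C$ denotes constants depending only on $a,b,L,N$.

The procedure depends on a positive integer $n=n(T)$ and on numbers
$t_0=t_0(T)$ and $\epsilon_T$. We assume that
\begin{equation}\label{par}
T\ge32,\qquad n\le T,\qquad 16\le t_0\le T/2,\qquad
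\sqrt2\,t_0^{-1/8}\le\epsilon_T\le1 .
\end{equation}
All limits are taken as $T\to\infty$ with $n/T\to1$. The further conditions
$\mathbf H_2)$ and $\mathbf H_3)$ of \cite{PPM} are not assumed.

Let $h=(b-a)/(2n)$. For $1\le k\le n$ and $0\le t\le T$ put $x_k=a+2kh$ and
$I_k(t)=\one_{\{|y_t-x_k|\le h\}}$. The path up to time $t_0$ determines the
thresholds
\[
H_k=(T-t_0)(2\wt q_k-\epsilon_T^2)h,\qquad
\wt q_k=\max\Big\{\frac1{2t_0h}\int_0^{t_0}I_k(t)\dd t,\ \epsilon_T\Big\}.
\]
Since $H_k\ge T\epsilon_Th/2$, the numbers $\sigma_k=H_k^{-1/2}$ satisfy
\begin{equation}\label{sig}
\sigma_k^2\le\sigma_*:=\frac4{(b-a)\epsilon_T}.
\end{equation}
For $t>T$ we let $I_k(t)=1$ if $\lfloor t\rfloor\equiv k\pmod n$, and
$I_k(t)=0$ otherwise. Define
\[
\tau_k=\inf\Big\{t\ge t_0:\int_{t_0}^tI_k(s)\dd s\ge H_k\Big\},\qquad
\Gamma=\Big\{\max_k\tau_k\le T\Big\}.
\]
The sequential kernel estimates are
$Y_k=H_k^{-1}\int_{t_0}^{\tau_k}I_k(t)\dd y_t$ on $\Gamma$ and $Y_k=0$ on
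$\Gamma^c$. Continuing $I_k$ beyond $T$ is a familiar device for truncated
sequential procedures (cf.\ \cite{GP15}). It makes every $\tau_k$ finite and
affects neither $\Gamma$ nor $Y_k$, which are therefore those of \cite{PPM}.
By \eqref{sde},
\begin{equation}\label{reg}
Y_k=S(x_k)+\sigma_k\xi_k+B_k\quad\text{on }\Gamma,
\end{equation}
where the variables
\[
\xi_k=\sigma_k\int_{t_0}^{\tau_k}I_k(t)\dd w_t,\qquad
B_k=\frac1{H_k}\int_{t_0}^{\tau_k\wedge T}I_k(t)\big(S(y_t)-S(x_k)\big)\dd t
\]
are defined on all of $\Omega$, and $|B_k|\le Lh$. We need the following
standard fact.

\begin{proposition}\label{pr:gauss}
Given $\cF_{t_0}$, the variables $\xi_1,\dots,\xi_n$ are independent and
$\cN(0,1)$.
\end{proposition}

\begin{proof}
By the occupation times formula, $y$ spends zero time at the points $x_k\pm h$.
So almost surely $I_kI_l=0$ almost everywhere for $k\ne l$. Hence, for
$u\in\mathbb R^n$, the martingale
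\[
M_t=\sum_ku_k\sigma_k\int_{t_0}^{t\wedge\tau_k}I_k(s)\dd w_s,\qquad t\ge t_0,
\]
has $\langle M\rangle_\infty=\sum_ku_k^2$. The local martingale
$\exp(iM_t+\langle M\rangle_t/2)$ is thus bounded, which gives
$\E_S\big(\exp(i\sum_ku_k\xi_k)\mid\cF_{t_0}\big)=\exp(-\sum_ku_k^2/2)$.
\end{proof}

\section{Shrinkage estimates}\label{sec:shr}

Let $(\phi_j)_{1\le j\le n}$ be any orthonormal basis for the inner product
\[
(f,g)_n=\frac{b-a}n\sum_{k=1}^nf(x_k)g(x_k),
\]
whose norm we write as $\|\cdot\|_n$. Denote by
$\wh\theta,\theta,\eta,\delta\in\mathbb R^n$ the coefficient vectors in this
basis of $(Y_k)$, $(S(x_k))$, $(\sigma_k\xi_k)$ and $(B_k)$, respectively.
In $\mathbb R^n$ we use the Euclidean norm $|\cdot|$ and inner product
$\langle\cdot,\cdot\rangle$, and we multiply vectors coordinatewise. Then
\eqref{reg} becomes
\begin{equation}\label{seq}
\wh\theta=\theta+\zeta\quad\text{on }\Gamma,\qquad \zeta:=\eta+\delta .
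\end{equation}
The matrix $U$ with entries $U_{jk}=\sqrt{(b-a)/n}\,\phi_j(x_k)$ is orthogonal.
By Proposition~\ref{pr:gauss} and \eqref{sig}, the law of $\eta$ given
$\cF_{t_0}$ is $\cN(0,V)$, where
\begin{equation}\label{cov}
V=\frac{b-a}n\,U\operatorname{diag}(\sigma_k^2)\,U^\top\preceq vI,\qquad
v:=\frac{(b-a)\sigma_*}n=\frac4{n\epsilon_T}.
\end{equation}
The vector $\delta$ may depend on $\eta$. With $\gamma:=L(b-a)^{3/2}/n$ we have
\begin{equation}\label{size}
|\delta|\le\gamma,\qquad |\theta|^2\le(b-a)s^*,\qquad
\E_S|\eta|^2\le nv=4/\epsilon_T .
\end{equation}

Let $\Lambda\subset[0,1]^n$ be a finite set of $\nu\ge1$ weight vectors. Each
$\lambda\in\Lambda$ comes with an integer $1\le d_\lambda\le n$ such that
$\lambda(j)=1$ for $j\le d_\lambda$. In \cite{PPM} all $d_\lambda$ equal one
number $d$; we allow them to vary, as in \cite{PPP}. Let $e_\lambda$ be the unit
vector in the direction of
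$(\wh\theta_1,\dots,\wh\theta_{d_\lambda},0,\dots,0)$, or the first coordinate
vector if this direction is undefined. The shrunken coefficients are
\[
\theta^*_\lambda=\wh\theta-c(d_\lambda)e_\lambda,\qquad
c(d)=\frac{(d-1)\sigma_*^2L(b-a)^{1/2}}{n\big(s^*+\sqrt{d\sigma_*/n}\big)},
\]
and we put $c_*=\max_{\lambda\in\Lambda}c(d_\lambda)$. On the grid, the weighted
least squares estimate and its shrinkage version are
\[
\wh S_\lambda=\one_\Gamma\sum_{j=1}^n\lambda(j)\wh\theta_j\phi_j,\qquad
S^*_\lambda=\one_\Gamma\sum_{j=1}^n\lambda(j)\theta^*_{\lambda,j}\phi_j .
\]
Both are extended to $[a,b]$ as step functions, constant on $[a,x_1]$ and on
each $(x_{k-1},x_k]$.

\begin{proposition}\label{pr:shr}
For every $\lambda\in\Lambda$,
\begin{gather}
|\lambda\theta^*_\lambda-\wh\theta|^2
=|\lambda\wh\theta-\wh\theta|^2+c^2(d_\lambda),\label{pyth}\\
\big|\|S^*_\lambda-S\|_n-\|\wh S_\lambda-S\|_n\big|\le c_*,\qquad
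\big|\|S^*_\lambda-S\|-\|S^*_\lambda-S\|_n\big|\le\gamma.\label{norms}
\end{gather}
\end{proposition}

\begin{proof}
Since $\lambda=1$ on the support of $e_\lambda$, we have
$\lambda\theta^*_\lambda=\lambda\wh\theta-c(d_\lambda)e_\lambda$, and
$e_\lambda$ is orthogonal to $\lambda\wh\theta-\wh\theta$. This gives
\eqref{pyth} and the first bound in \eqref{norms}. If $\bar S$ is the step
function with values $S(x_k)$, then
$\|S^*_\lambda-\bar S\|=\|S^*_\lambda-S\|_n$ and $\|S-\bar S\|\le\gamma$.
This gives the second bound.
\end{proof}

\section{Oracle inequalities}\label{sec:or}

The cost function of \cite{PPM}, where $V_{jj}$ is written as
$(b-a)s_{j,n}/n$, is
\begin{equation}\label{cost}
J_n(\lambda)=|\lambda\theta^*_\lambda|^2
-2\sum_{j=1}^n\lambda(j)\big(\wh\theta_j\theta^*_{\lambda,j}-V_{jj}\big)
+\rho P_n(\lambda),\qquad
P_n(\lambda)=\sum_{j=1}^n\lambda^2(j)V_{jj}.
\end{equation}
Let $\wh\lambda$ be a measurable minimizer of $J_n$ over $\Lambda$, and let
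$S^*=S^*_{\wh\lambda}$.

\begin{theorem}\label{th:emp}
Assume \eqref{par}. Let $S\in\Sigma_{L,N}$ and $0<\rho\le1/4$, and let $\Lambda$
be any finite set as in Section~\ref{sec:shr}. Then
\[
\E_S\|S^*-S\|_n^2\le\frac{(1+\rho)(1+2\rho)}{1-2\rho}\,
\E_S\min_{\lambda\in\Lambda}\|\wh S_\lambda-S\|_n^2+\frac{\Psi_n(\rho)}n,
\]
where
\[
\Psi_n(\rho)=\frac C\rho\Big(\frac{\ln(2\nu+1)}{\epsilon_T}+nc_*^2\Big).
\]
For fixed $\rho$ we have $\Psi_n(\rho)/n\to0$, provided that
\begin{equation}\label{growth}
\ln\nu=o(n\epsilon_T)\qquad\text{and}\qquad c_*\to0 .
\end{equation}
These conditions hold whenever $\ln\nu=o(n^{7/8})$ and
$\max_\lambda d_\lambda=o(n^{3/4})$.
\end{theorem}

For the risk $\cR$, the paper \cite{PPM} uses a special family
$(\lambda_\alpha)_{\alpha\in\cA_\varepsilon}$ due to Galtchouk and
Pergamenshchikov. It is not written out there, and we take its definition from
\cite[Section 3]{GP08}. For $n\ge3$ and $\varepsilon=1/\ln n$, let
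\[
\cA_\varepsilon=\{1,\dots,\lfloor\varepsilon^{-1/2}\rfloor\}\times
\{\varepsilon,2\varepsilon,\dots,\lfloor\varepsilon^{-2}\rfloor\varepsilon\}.
\]
For $\alpha=(k,r)\in\cA_\varepsilon$ put
\[
\omega_\alpha=(b-a)\Big(\frac{(k+1)(2k+1)}{k\pi^{2k}}\,rn\Big)^{1/(2k+1)},\qquad
j_\alpha=\Big\lfloor\frac{\omega_\alpha}{\ln(n+2)}\Big\rfloor+1 .
\]
Pinsker's weights are $\lambda_\alpha(j)=1$ for $j\le j_\alpha$ and
$\lambda_\alpha(j)=(1-(j/\omega_\alpha)^k)_+$ for $j>j_\alpha$.

\begin{theorem}\label{th:L2}
Assume \eqref{par}. For $S\in\Sigma_{L,N}$, $0<\rho\le1/4$ and any finite set
$\Lambda$ as in Section~\ref{sec:shr},
\[
\cR(S^*,S)\le\frac{(1+\rho)^2(1+2\rho)}{1-2\rho}\,
\E_S\min_{\lambda\in\Lambda}\|S^*_\lambda-S\|^2+\frac{\Psi_n(\rho)}n .
\]
For $\Lambda=\{\lambda_\alpha:\alpha\in\cA_\varepsilon\}$ the conditions
\eqref{growth} hold, so that $\Psi_n(\rho)/n\to0$.
\end{theorem}

Since $\E_S\min\le\min\E_S$ and
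$(1+\rho)(1+2\rho)/(1-2\rho)\le(1+6\rho)/(1-6\rho)$ for $0<\rho<1/6$, these
inequalities imply those of \cite[Theorems 2 and 3]{PPM}.

The proof uses a classical Gaussian computation (cf.\ \cite{LM,Bec}), which we
include.

\begin{lemma}\label{lem}
Let $\eta\sim\cN(0,V)$ with $V\preceq vI$, and let
$F(z)=\langle Az,z\rangle+2\langle u,z\rangle+F(0)$ with $A$ symmetric.
If $t\ge0$ and $4tv\|A\|_{\rm op}\le1$, then
\[
\ln\E e^{tF(\eta)}\le t\,\E F(\eta)+t^2v\big(2\tr(AVA)+4|u|^2\big).
\]
\end{lemma}

\begin{proof}
Diagonalizing $V^{1/2}AV^{1/2}$, we see that $F(\eta)-\E F(\eta)$ has the law of
$\sum_i\big(p_i(g_i^2-1)+2q_ig_i\big)$, where the $g_i$ are independent and
$\cN(0,1)$, and
\[
|p_i|\le v\|A\|_{\rm op},\qquad \sum_ip_i^2=\tr(AVAV)\le v\tr(AVA),\qquad
\sum_iq_i^2=\langle Vu,u\rangle\le v|u|^2 .
\]
The logarithm of the Laplace transform of the $i$th summand at $t$ equals
\[
-tp_i-\tfrac12\ln(1-2tp_i)+\frac{2t^2q_i^2}{1-2tp_i}.
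\]
This is at most $2t^2p_i^2+4t^2q_i^2$, because $|2tp_i|\le1/2$ and
$-x-\ln(1-x)\le x^2$ for $|x|\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th:emp} and \ref{th:L2}]
For $\lambda\in\Lambda$ and $z\in\mathbb R^n$ put
$\beta_\lambda=\theta-\lambda\theta$ and
\begin{gather*}
\ell_\lambda(z)=|\lambda z-\beta_\lambda|^2,\qquad
D_\lambda(z)=2\langle\beta_\lambda,z\rangle
-2\sum_{j=1}^n\lambda(j)(z_j^2-V_{jj})+\rho P_n(\lambda),\\
Z(z)=\max_{\lambda\in\Lambda}\big(|D_\lambda(z)|-2\rho\,\ell_\lambda(z)\big)_+ .
\end{gather*}

\emph{Step 1: a pathwise inequality.}
On $\Gamma$ we have $\lambda\wh\theta-\theta=\lambda\zeta-\beta_\lambda$ by
\eqref{seq}, so $\|\wh S_\lambda-S\|_n^2=\ell_\lambda(\zeta)$. Complete the
square in \eqref{cost}, apply \eqref{pyth}, and write
$\lambda\wh\theta-\wh\theta=(\lambda\zeta-\beta_\lambda)-\zeta$. This gives, on
$\Gamma$,
\begin{align*}
J_n(\lambda)+|\wh\theta|^2
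&=|\lambda\wh\theta-\wh\theta|^2+c^2(d_\lambda)
+2\sum_j\lambda(j)V_{jj}+\rho P_n(\lambda)\\
&=\ell_\lambda(\zeta)+D_\lambda(\zeta)+c^2(d_\lambda)+|\zeta|^2 .
\end{align*}
Now $J_n(\wh\lambda)\le J_n(\lambda)$ and
$|D_\lambda|\le2\rho\ell_\lambda+Z$ for all $\lambda\in\Lambda$. Therefore
\begin{equation}\label{key}
(1-2\rho)\|\wh S_{\wh\lambda}-S\|_n^2\le
(1+2\rho)\min_{\lambda\in\Lambda}\|\wh S_\lambda-S\|_n^2+2Z(\zeta)+c_*^2 .
\end{equation}
On $\Gamma^c$ all the estimates vanish, so \eqref{key} holds there too.

\emph{Step 2: the mean of $Z(\zeta)$.}
The function $Z$ is the maximum of $0$ and of the $2\nu$ quadratic polynomials
$F=\pm D_\lambda-2\rho\ell_\lambda$. Each has the form in Lemma~\ref{lem}, with
$A$ diagonal and
\[
A_{jj}=-2\lambda(j)\big(\pm1+\rho\lambda(j)\big),\qquad
u_j=\big(\pm1+2\rho\lambda(j)\big)\beta_{\lambda,j}.
\]
Thus $|A_{jj}|\le3\lambda(j)$ and $|u|\le2|\beta_\lambda|\le2|\theta|$.

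Condition on $\cF_{t_0}$, which fixes $V$. Then $\ell_\lambda(\eta)$ has mean
$m=|\beta_\lambda|^2+P_n(\lambda)$, and $D_\lambda(\eta)$ has mean
$\rho P_n(\lambda)\in[0,\rho m]$. So $F(\eta)$ has mean at most $-\rho m$, while
\[
2\tr(AVA)+4|u|^2\le18P_n(\lambda)+16|\beta_\lambda|^2\le18m .
\]
Lemma~\ref{lem} applies with $t=\rho/(18v)$ and yields
\[
\ln\E_S\big(e^{tF(\eta)}\mid\cF_{t_0}\big)\le-t\rho m+18t^2vm=0 .
\]
Hence $\E_Se^{tZ(\eta)}\le2\nu+1$, and
$\E_SZ(\eta)\le18v\rho^{-1}\ln(2\nu+1)$ by Jensen's inequality. Moreover, for
each $F$,
\[
F(\zeta)-F(\eta)=\langle\delta,A(2\eta+\delta)+2u\rangle
\le\gamma\,(6|\eta|+3\gamma+4|\theta|).
\]
The same bound then holds for $Z(\zeta)-Z(\eta)$. By \eqref{size} its mean is at
most $C/(n\epsilon_T)$, and so
\begin{equation}\label{EZ}
\E_SZ(\zeta)\le\frac{C\ln(2\nu+1)}{\rho\,n\epsilon_T}.
\end{equation}

\emph{Step 3: change of norms.}
Use \eqref{norms} and $(x+y)^2\le(1+\rho)x^2+(1+\rho^{-1})y^2$, first on the
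left side of \eqref{key} only, and then on both sides. With
$\kappa=(1+2\rho)/(1-2\rho)\le3$ we get
\begin{align*}
\|S^*-S\|_n^2&\le(1+\rho)\,\kappa\min_\lambda\|\wh S_\lambda-S\|_n^2
+5Z(\zeta)+7\rho^{-1}c_*^2,\\
\|S^*-S\|^2&\le(1+\rho)^2\kappa\min_\lambda\|S^*_\lambda-S\|^2
+5Z(\zeta)+7\rho^{-1}(c_*+\gamma)^2 .
\end{align*}
Taking expectations and using \eqref{EZ} proves both oracle inequalities.

The limit assertions of Theorem~\ref{th:emp} follow from
$\epsilon_T\ge T^{-1/8}$ and $c(d)\le Cd/(n\epsilon_T^2)$. They apply to
Pinsker's weights, for which $\nu\le(\ln n)^{5/2}$ and
$d_{\lambda_\alpha}\le j_\alpha\le1+(b-a)(n\ln n)^{1/3}$.
\end{proof}

\begin{remark}
Condition $\mathbf H_3)$ of \cite{PPM} gives $1/\epsilon_T=T^{o(1)}$. In that
case \eqref{growth} holds as soon as $\ln\nu+\max_\lambda d_\lambda=O(n^p)$ for
some $p<1$, and for Pinsker's weights $\Psi_n(\rho)=T^{o(1)}$.
\end{remark}

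\begin{remark}
Suppose that all $d_\lambda$ equal $d$. The first $d$ coordinates then
contribute the same amount to every $J_n(\lambda)$, and the same nonnegative
amount to every $\|S^*_\lambda-S\|_n^2$. Steps 1 and 2, applied to the
coordinates $j>d$ alone, give \eqref{key} with $S^*_\lambda$ in place of
$\wh S_\lambda$ and without $c_*^2$. So for any $d\le n$ the term $nc_*^2$ can
be dropped from Theorem~\ref{th:L2}. It can be dropped from
Theorem~\ref{th:emp} too if $\wh S_\lambda$ is replaced there by $S^*_\lambda$.
\end{remark}

\section{Restrictions on the weight set}\label{sec:ex}

We show that neither condition in \eqref{growth} can be omitted from
Theorem~\ref{th:emp}, whatever the leading constant and the form of the
remainder. Take $[a,b]=[0,1]$ and $L=N=2$. Let $S\in\Sigma_{2,2}$ be the
continuous function that equals $1$ on $[-1,1]$ and has slope $-1$ elsewhere.
Let $n$ be the largest odd integer not exceeding $T$, and use the trigonometric
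basis with $\phi_1\equiv1$, so that $\theta=(1,0,\dots,0)$. For large $T$ take
$t_0=\ln^4T$ and $\epsilon_T=\sqrt2\,t_0^{-1/8}$, as suggested in \cite{PPM}.
Then $\sigma_*\to\infty$.

In this section only, we use the following known bound for these parameters
(\cite[Proposition 3.1]{GP07}, restated as \cite[Proposition 1]{PPM}):
\begin{equation}\label{Gam}
T^p\,\Prob_S(\Gamma^c)\to0\qquad\text{for every }p>0 .
\end{equation}

\begin{proposition}\label{pr:ex}
In this example the following hold for $0<\rho\le1/4$.
\begin{enumerate}
\item[\rm(i)] Let $2\le d=d(T)\le n$ and $c=c(d)$. If $\Lambda$ consists of the
single vector $\lambda(j)=\one_{\{j\le d\}}$, with $d_\lambda=d$, then
\[
\E_S\|\wh S_\lambda-S\|_n^2=o(c),\qquad
\E_S\|S^*_\lambda-S\|_n^2-\E_S\|\wh S_\lambda-S\|_n^2=c^2(1+o(1)).
\]
\item[\rm(ii)] If $\Lambda=\{1\}\times\{0,1\}^{n-1}$ and all $d_\lambda=1$, so
that $c_*=0$, then
\[
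\min_{\lambda\in\Lambda}\E_S\|\wh S_\lambda-S\|_n^2\to0,\qquad
\liminf\E_S\|S^*-S\|_n^2>0 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Put $\mu=dv=d\sigma_*/n$. Since
$c\ge\mu\sigma_*/(s^*+\sqrt{\sigma_*})$, we have $\mu=o(c)$. By \eqref{cov} and
\eqref{size}, $\E_S|\lambda\zeta|^2=O(\mu)$. The first claim follows, because
$\E_S\|\wh S_\lambda-S\|_n^2\le\E_S|\lambda\zeta|^2+\Prob_S(\Gamma^c)$.

On $\Gamma$ the difference of the two losses is
$c^2-2c\langle\lambda\zeta,e_\lambda\rangle$. Here $e_\lambda$ is the direction
of $\theta+\lambda\zeta$ and $|\theta|=1$, so
$|e_\lambda-\theta|\le2|\lambda\zeta|$. Hence
$|\langle\lambda\zeta,e_\lambda\rangle-\zeta_1|\le2|\lambda\zeta|^2$. Since
$\E_S\eta_1=0$, \eqref{Gam} gives
\[
|\E_S\zeta_1\one_\Gamma|\le\gamma+\sqrt{v\,\Prob_S(\Gamma^c)}=O(\mu).
\]
The difference of the risks is therefore
$c^2\Prob_S(\Gamma)+O(c\mu)=c^2(1+o(1))$.

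(ii) The vector $\lambda=(1,0,\dots,0)$ gives risk $O(v)$. On $\Gamma$, the cost
$J_n(\lambda)$ differs from
$\sum_{j\ge2}\lambda(j)\big((2+\rho)V_{jj}-\zeta_j^2\big)$ by a term free of
$\lambda$. So $\wh\lambda(j)=1$ whenever $\zeta_j^2>3V_{jj}$, and on $\Gamma$
\[
\|S^*-S\|_n^2\ge\sum_{j\ge2}\big(|\zeta_j|-\sqrt{3V_{jj}}\big)_+^2
\ge\tfrac12W-\gamma^2,\qquad
W:=\sum_{j\ge2}\big(|\eta_j|-\sqrt{3V_{jj}}\big)_+^2 .
\]
Given $\cF_{t_0}$, the mean of $W$ is a positive absolute constant times
$\tr V-V_{11}$. We have $\sigma_k^2\ge n/(T\wt q_k)$ and
$n^{-1}\sum_k\wt q_k\le2$. By convexity,
$\tr V=n^{-1}\sum_k\sigma_k^2\ge n/(2T)$, whereas $V_{11}\le v\to0$. Finally,
\[
\E_SW\one_{\Gamma^c}\le\big(\E_S|\eta|^4\,\Prob_S(\Gamma^c)\big)^{1/2}
\le\sigma_*\sqrt{3\Prob_S(\Gamma^c)}\to0 .\qedhere
\]
\end{proof}

By (i), the remainder in \cite[Theorem 2]{PPM} can tend to zero in this example
only if $c(d)\to0$; for $d=n$ one has $c(d)\to\infty$. By (ii), some bound on
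the growth of $\nu$ is needed as well.

Part (i) also shows that, with the printed constant $c(d)$, shrinkage increases
the risk here for $d\ge2$ and large $T$. For $d=1$ it leaves the risk
unchanged. Thus \cite[Theorem 1]{PPM}, which asserts that the difference of the
risks is less than $-c^2(d)$, does not hold as printed.
Theorems~\ref{th:emp} and~\ref{th:L2} do not depend on it.

\end{document}
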